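# Latent Gaussian Mixture Models for Center Evaluation with an Unknown Link Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture models for center effects are used to decide whether health care providers fall into subgroups. With binary outcomes this is done on the logit scale, and the answer may depend on that choice. We show that the link need not be known. Suppose that center effects are independent of the covariates and that patient risk varies over an interval, however short. Two patients per center then identify the link, the regression coefficients and a finite Gaussian mixture of unknown order, up to location and scale. Among mixtures with distinct variances this holds for every nonconstant monotone link. Among all finite mixtures it holds if the true link is bounded and analytic in a strip, or has a first or last singular point; competing links are unrestricted. Under this condition the order can be selected consistently.

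We then consider $n$ centers of size $N$, with a known covariate density and a possibly discontinuous link whose increments are bounded below. For bounded effects with a density bounded below, the minimax risk for the between-center variance is $n^{-1/2}+e^{-\Theta(N)}$. Order $\log n$ patients per center are therefore necessary and sufficient for the parametric rate. For a Gaussian mixture of given order and $N/\log n\to\infty$, we construct estimators and chi-square tests that are asymptotically equivalent to their counterparts computed from the true center effects.

## 1. Introduction

Pan et al. (2017) studied five-year mortality at 296 kidney transplant centers. They used a logistic model whose center effects follow a finite Gaussian mixture. Extending the order tests of Chen, Li and Fu (2012) and Kasahara and Shimotsu (2015), they rejected homogeneity, found a small group of better centers, and screened for its members by the local false discovery rate.

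Each of these conclusions refers to the logit scale. The number of Gaussian components is not preserved by a monotone change of scale. Nor is there much reason to trust the logistic link exactly, since an omitted patient risk factor already replaces it by an unknown convolution. We therefore ask whether subgroups of centers are a feature of the data or of the link.

Earlier work treats parts of this question. For a known link, the random effect distribution can be identified from covariate variation (Butler and Louis, 1997; Fox et al., 2012). For an unknown link, the standard argument needs a covariate whose range covers the support of the latent variables. It recovers their joint distribution and then applies the lemma of Kotlarski (1967); see Carneiro, Hansen and Heckman (2003), and Honoré and Lewbel (2002) for a related use of large support. With Gaussian effects this calls for patients whose risk is arbitrarily close to zero and to one, and such identification is typically irregular (Khan and Tamer, 2010).

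Analytic continuation has replaced large support in random coefficient models, through quasi-analytic classes (Gaillac and Gautier, 2021) or a normal coefficient (Kashaev, 2023). We use this device too. In our problem it reveals the joint distribution only on a strip around the diagonal, where Kotlarski's lemma does not apply. Our results rely on independence between effects and covariates. Without it, two observations and bounded covariates give identification only in the logistic case (Chamberlain, 2010).

Our first contribution is to show that the strip is enough. The narrowest mixture components produce a kernel of finite rank, and such a kernel must be analytic if it is analytic along the diagonal. This forces two observationally equivalent links to coincide. As consequences we obtain order tests that are valid for every link and, for a wide class of links, consistent order selection. Pan et al. left consistent selection for future work even with the logistic link. For directly observed location mixtures, see Gassiat and van Handel (2013).

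Our second contribution concerns rates. Unknown response curves are known to become identifiable as the number of responses per unit grows (Douglas, 2001). For root-$n$ inference with a known link, bias corrections of fixed order need $N$ to grow as a power of $n$ (Hahn and Newey, 2004), although identified sets can shrink exponentially in the logit model (Chernozhukov et al., 2013). For a known covariate density, we obtain exponentially small bias with an unknown link and no smoothness. The idea is to estimate the covariate value at which a center's risk crosses a fixed level. Outside an exponentially unlikely event, the error of this estimate is exactly independent of the center effect.

Section 2 gives the model and Section 3 the identification results. Sections 4 and 5 treat order selection and false discovery rate control. Section 6 treats estimation rates, and Section 7 concludes. All proofs are in the supplementary material.

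## 2. Model and Assumptions

There are $n$ independent centers. Center $i$ has $N_i$ patients with covariates $X_{ik}\in\mathbb R^d$. It has an effect $\gamma_i\sim G$ that is independent of its size and covariates. Given these, the outcomes $Y_{ik}\in\{0,1\}$ are independent, and
$$P(Y_{ik}=1\mid X_i,\gamma_i)=F(X_{ik}^T\beta+\gamma_i).\tag{1}$$
A *link* is any nondecreasing right-continuous function $F:\mathbb R\to[0,1]$. Throughout, the true link is nonconstant and the true $\beta$ is nonzero.

A *Gaussian mixture* of order $C$ is $\sum_{j=1}^C\pi_j\,\mathrm{Normal}(\mu_j,\sigma_j^2)$, with distinct components and all $\pi_j,\sigma_j>0$. Component memberships are also independent of sizes and covariates.

Model (1) is unchanged by a shift or positive rescaling of the linear predictor, with the corresponding change in $F$. We call two triples $\eta=(F,\beta,G)$ *equivalent* if they are related in this way. We say that they *agree on pairs* if, for some open ball $\mathcal X$, they give the same law of $(Y_{i1},Y_{i2})$ for all covariate values in $\mathcal X\times\mathcal X$. The ball may be arbitrarily small.

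A *singular point* of $F$ is a point at which it is not real analytic. We call $F$ *tame* if one of the following holds:

- $F$ extends to a bounded analytic function on a strip $|\mathrm{Im}\,z|<r$.
- $F$ has a smallest or a largest singular point.

The first case contains the logistic, probit, complementary log-log and Cauchy links, and their convolutions with arbitrary distributions. The second contains the Laplace link and every nonconstant link that is constant on a half-line, however irregular it is elsewhere.

## 3. Identification

**Proposition 1.** *Let $(F,\beta,G)$ and $(\tilde F,\tilde\beta,\tilde G)$ agree on pairs, where $G$ and $\tilde G$ are Gaussian mixtures of any orders. They are equivalent if at least one of the following holds:*

*(i) one of the two links is tame;*

*(ii) in each mixture, exactly one component has the smallest variance;*

*(iii) one of the two mixtures has order one.*

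**Remark.** Parts (ii) and (iii) place no condition on either link. By (iii), no change of link can make a heterogeneous population of centers look homogeneous.

Both the second patient and the variation in risk are needed. Write $G=G^0*\mathrm{Normal}(0,s^2)$. With one patient per center, the link $\int F(\cdot+a)\,dG^0(a)$ and normal effects reproduce the model. If $\beta$ were zero, the link $F\circ G^{-1}\circ\Phi$ and standard normal effects would reproduce it for every center size.

For the usual links, the mixture structure can be dropped as well.

**Proposition 2.** *Let $F$ be bounded and analytic in a strip, and suppose that the Fourier transform of $dF$ has no real zeros. Let $\tilde F$ be any link, and let $G,\tilde G$ be any distributions with support $\mathbb R$. If $(F,\beta,G)$ and $(\tilde F,\tilde\beta,\tilde G)$ agree on pairs, they are equivalent.*

**Remark.** This covers the logistic, probit, complementary log-log and Cauchy links. It does not extend to all tame links. Take $F(u)=\min(1,e^u)$ and bounded covariates. For $\gamma$ far enough to the left, the likelihood of $N$ patients is a polynomial of degree at most $N$ in $e^\gamma$. The density of $\gamma$ can then be altered there without changing the model. For this link, it is the mixture structure in Proposition 1 that gives identification.

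## 4. Deciding the Number of Mixture Components

**Assumption 1.** The true distribution $G_0$ is a Gaussian mixture of order $C_0$, and $N_i\ge2$. The pairs $W_i=(X_{i1},X_{i2})$ are i.i.d. and bounded, and their support contains $\mathcal X\times\mathcal X$ for some open ball $\mathcal X$.

Normalize all triples, including the true one $\eta_0$, by $\|\beta\|=1$ and $\int\gamma\,dG=0$. Let $\mathcal M(C,A)$ consist of the normalized triples whose mixture has at most $C$ components, with $|\mu_j|\le A$ and $1/A\le\sigma_j\le A$. The link is arbitrary. Put
$$M(u)=\int F(u+\gamma)\,dG(\gamma),\qquad K(u,v)=\int F(u+\gamma)F(v+\gamma)\,dG(\gamma).$$

The procedure uses a conditional moment statistic of the kind introduced by Bierens (1982).

**Step 0.** For each $\eta$, form the residuals
$$r_i(\eta)=\big(Y_{i1}-M(X_{i1}^T\beta),\ \ Y_{i1}Y_{i2}-K(X_{i1}^T\beta,X_{i2}^T\beta)\big)^T.$$

**Step 1.** Define $T_n(\eta)\ge0$ by
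$$T_n(\eta)^2=\frac1n\sum_{i,j}r_i(\eta)^Tr_j(\eta)\,e^{-\|W_i-W_j\|^2},$$
and let $T_n(C,A)$ be its minimum over $\mathcal M(C,A)$.

**Step 2.** Reject $\eta_0\in\mathcal M(C,A)$ if $T_n(C,A)>2^{-1/2}+\{\log(1/\alpha)\}^{1/2}$.

**Step 3.** Let $\hat A$ be the least integer $A\le n$ with $T_n(A,A)\le\log n$. Let $\hat C$ be the least $C$ with $T_n(C,\hat A)\le\log n$. If there is no such $A$, set both to one. Let $\hat\eta$ minimize $T_n$ over $\mathcal M(\hat C,\hat A)$.

**Proposition 3.** *Under Assumption 1, the following hold.*

*(a) The test has level $\alpha$ for every $n$ and every link.*

*(b) Suppose that $\eta_0\notin\mathcal M(C,A)$, and that $C=1$ or $F_0$ is tame. Then $\liminf T_n(C,A)/\sqrt n>0$ almost surely.*

*(c) Suppose that $F_0$ is tame. Almost surely, $\hat C=C_0$ for all large $n$. Moreover, $\hat\beta$ and the suitably labeled mixture parameters converge to their true values, and $\hat F\to F_0$ at its continuity points.*

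**Remark.** Part (c) needs no prior bound on the order, the means or the variances. The search through increasing compact classes follows the principle of Dembo and Peres (1994).

## 5. Center Evaluation with False Discovery Rate Control

Pan et al. designate some mixture components as null. They let $\mathrm{lFDR}_i$ be the posterior probability that center $i$ belongs to one of them. Following Sun and Cai (2007), they flag the centers with the smallest values, as many as possible subject to an average of at most $\alpha$. Their guarantee assumes that the link and all parameters are known. We apply the same rule with $\hat\eta$.

**Proposition 4.** *Let Assumption 1 hold, with all center sizes and covariates bounded. Let $F_0$ be tame, with $0<F_0<1$. Choose the null components by a rule that is constant near the true mixture parameters, such as taking the heaviest component when it is unique. Then $\limsup_n\mathrm{FDR}\le\alpha$.*

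## 6. Estimation Procedure for Larger Centers

**Assumption 2.** Each center has $N$ patients. The covariates are i.i.d. uniform on $[-6,6]$, and $\beta=1$.

The number 6 only fixes the unit of $\gamma$; the effects may be spread far more widely than the covariate. The upper bounds below also apply to i.i.d. vector covariates with a known density that is bounded below on a box, provided that $\beta_1>0$. Indeed, except with exponentially small probability, rejection sampling retains a fixed fraction of patients whose covariates are uniform on the box. Averaging $F$ over the other coordinates then gives another link.

Define the smoothed link
$$H(u)=\frac12\int_{u-1}^{u+1}F.$$
For an interval $J$ and $\kappa\in(0,1/2]$, our only condition on the link is
$$F(u+1)-F(u-1)\ge2\kappa\quad\text{whenever }\operatorname{dist}(u,J)\le5.\tag{2}$$

Fix an integer $r\ge2$ and the levels $p_l=l\kappa$, $0\le l\le\lceil1/\kappa\rceil$.

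**Step 0.** Split each center into $r+2$ batches of size $N'=\lfloor N/(r+2)\rfloor$. In each batch compute
$$\hat H(x)=\frac6{N'}\sum_kY_k1\{|X_k-x|\le1\},\qquad U(p)=\mathrm{Leb}\{x\in[-5,5]:\hat H(x)>p\}-5.$$

**Step 1.** Let $\ell_i$ index the level nearest to $\hat H(0)$ in the first batch. Reserve the second batch for Section 6.2. Denote the statistics of the other batches by $U_{i1}(p),\dots,U_{ir}(p)$.

**Step 2.** Put $\mathcal I_l=\{i:|\ell_i-l|\le2\}$ and $\hat t_0=0$. Let $\hat t_{l+1}-\hat t_l$ be the average of $U_{i1}(p_l)-U_{i1}(p_{l+1})$ over $\mathcal I_l$, or zero if this set is empty.

**Step 3.** Form the $r$ replicates $U_{ik}(p_{\ell_i})+\hat t_{\ell_i}$. Let $Z_{ij}$ be the average of all products of $j$ distinct replicates, with $Z_{i0}=1$.

### 6.1 The number of patients needed

Let $\mathcal C(\kappa)$ contain the pairs $(F,G)$ such that the support of $G$ is an interval $J$ of length at least one, $G$ has a density at least $\kappa$ on $J$, and (2) holds.

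Write $\nu_r(G)$ for the $r$th central moment, and $G_n$ for the empirical distribution of the unobserved $\gamma_1,\dots,\gamma_n$. Treat $n^{-1}\sum_iZ_{ij}$ as raw moments, and let $\hat\nu_r$ be the corresponding central moment. Set $\hat\nu_r=0$ if $N<r+2$.

**Proposition 5.** *There are $c,c'>0$, depending only on $\kappa$ and $r$, such that for all $n$ and $N$,*
$$\sup_{\mathcal C(\kappa)}E|\hat\nu_r-\nu_r(G_n)|\le c'\{(nN)^{-1/2}+e^{-cN}+e^{-cn}\}.\tag{3}$$
*If $\kappa$ is sufficiently small, then, with the infimum over all estimators,*
$$c\,(n^{-1/2}+e^{-c'N})\le\inf_{\tilde\nu}\sup_{\mathcal C(\kappa)}E|\tilde\nu-\nu_2(G)|\le c'(n^{-1/2}+e^{-cN}).\tag{4}$$

**Remark.** The threshold for root-$n$ estimation in this class is thus of order $\log n$. Once $N$ exceeds a large multiple of $\log n$, the right side of (3) is $o(n^{-1/2})$. The unknown link then has no first-order cost.

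### 6.2 Inference for the latent Gaussian mixture

Gaussian effects are unbounded, and centers far in the tails may have almost constant outcomes. We therefore work in a window. Take $r\ge3$ and two levels $p_-<p_+$, with $H(q_\pm)=p_\pm$.

Before Step 3, shift the $\hat t_l$ so that they vanish at $p_-$, and let $\hat b$ be their value at $p_+$. From the second batch compute
$$S_i=1\{U(p_-)>0\}-1\{U(p_+)>0\}.$$
Let $\bar Z$ and $\hat V$ be the sample mean and covariance of $S_i(Z_{i0},\dots,Z_{ir})^T$.

The edges of the window are blurred by measurement error. We estimate the characteristic function of this error by a Kotlarski-type formula (compare Li and Vuong, 1998). At the level $p_l=p_\pm$, with sums over $\mathcal I_l$, put
$$\hat\varphi_\pm(s)=\exp\left\{\mathrm i\int_0^s\frac{\sum_i(U_{i1}-U_{i3})e^{\mathrm iw(U_{i1}-U_{i2})}}{\sum_i\cos\{w(U_{i1}-U_{i2})\}}\,dw\right\}.$$

Let $g_\theta$ be the mixture density of order $C$, where $\theta\in\mathbb R^{3C-1}$. Put $\psi_j(s;\theta)=\int u^jg_\theta(u)e^{-\mathrm isu}du$ and $\tau_n=(N\log n)^{1/4}$. For $0\le j\le r$, define
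$$\hat\lambda_j(\theta)=\frac1{2\pi}\,\mathrm{Re}\int_{-\tau_n}^{\tau_n}\psi_j(s;\theta)\,\frac{e^{\mathrm is\hat b}\hat\varphi_+(-s)-\hat\varphi_-(-s)}{\mathrm is}\,ds,\tag{5}$$
$$Q_n(\theta)=n\{\bar Z-\hat\lambda(\theta)\}^T\hat V^{-1}\{\bar Z-\hat\lambda(\theta)\}.$$

Let $\theta_*$ be the parameter of the law of $\gamma_i-q_-$. Let $\Theta$ be a compact set of parameters of order $C$ that has $\theta_*$ in its interior and on which $\theta\mapsto g_\theta$ is injective. Let $\hat\theta$ minimize $Q_n$ over $\Theta$.

The *oracle* versions $Q_n^o$ and $\hat\theta^o$ use the true effects. They replace $S_iZ_{ij}$ and $\hat\lambda_j$ by
$$Z^o_{ij}=(\gamma_i-q_-)^j1\{q_-<\gamma_i\le q_+\},\qquad\lambda_j^o(\theta)=\int_0^{q_+-q_-}u^jg_\theta(u)\,du.$$
Let $V=\operatorname{cov}(Z_i^o)$, and let $\dot\lambda$ be the Jacobian of $\lambda^o$ at $\theta_*$.

**Proposition 6.** *Let Assumption 2 hold, with $N/\log n\to\infty$. Let $G$ be a fixed Gaussian mixture of order $C$, and let the fixed link $F$ satisfy (2) with $J=[q_--1,q_++1]$. For every sufficiently large fixed $r$,*
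$$\sqrt n(\hat\theta-\theta_n)=\sqrt n(\hat\theta^o-\theta_*)+o_p(1)\ \xrightarrow{d}\ \mathrm{Normal}\{0,(\dot\lambda^TV^{-1}\dot\lambda)^{-1}\},$$
$$Q_n(\hat\theta)=Q_n^o(\hat\theta^o)+o_p(1)\ \xrightarrow{d}\ \chi^2(r+2-3C).$$
*Here $\theta_n\to\theta_*$, and the two differ only by a common shift of the means. For $C=1$, every $r\ge3$ is allowed.*

**Remark.** The common shift is not identified and does not affect weights, variances or differences of means. Taking $C=1$ and $r=3$ gives a $\chi^2(2)$ homogeneity test that does not use the link.

The matrix $\dot\lambda^TV^{-1}\dot\lambda$ is the covariance of the projection of the score of $g_\theta$ on the centered $Z^o_{ij}$. It tends to the Fisher information of a directly observed effect as $r\to\infty$ and the window then grows to $\mathbb R$. A strictly increasing link allows arbitrarily large windows for small enough $\kappa$. The efficiency can then be brought arbitrarily close to that of maximum likelihood with the true effects.

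## 7. Summary

Variation in case mix lets the data determine the scale on which center effects are additive. Under the conditions above, two patients per center identify the subgroup structure. With a known covariate density, slightly more than $\log n$ patients per center give parametric inference.

Several questions remain open.

- Proposition 1 does not cover two links that are both not tame when the smallest variance is tied within a mixture.
- The lower bound in (4) is for the nonparametric class. We do not know the optimal rate for Gaussian mixtures with $N$ fixed.
- Section 6 needs a known covariate density.
- The minimization in Section 4 is nonconvex, and we have not studied finite-sample performance.

---

# Supplementary Material

Positive constants $c,c'$ may change from line to line.

## S.1 Preliminary Lemmas and Proof of Proposition 2

Index the two triples by 1 and 2, with 1 the true one. In Propositions 1 and 2, $M_1$ is analytic, nondecreasing and nonconstant, hence strictly increasing. Since $M_1(x^T\beta_1)=M_2(x^T\beta_2)$ on a ball, every direction orthogonal to $\beta_2$ is orthogonal to $\beta_1$. By monotonicity, $\beta_2$ is a positive multiple of $\beta_1$.

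After rescaling the second triple, there is an open interval $I$, of length $\delta>0$, such that
$$M_1=M_2\ \text{on }I,\qquad K_1=K_2\ \text{on }I^2.\tag{S.1}$$
Both links are nonconstant. Let $f_j$ and $\hat G_j$ be the Fourier transforms of $dF_j$ and $G_j$.

The first lemma is Kotlarski's argument; see also Evdokimov and White (2012).

**Lemma S.1.** *Let $K_1=K_2$ on $\mathbb R^2$. If both $G_j$ are Gaussian mixtures, or if $f_1$ has no zeros, then $(F_2,G_2)$ is a translate of $(F_1,G_1)$.*

*Proof.* Taking Fourier transforms of $\partial_u\partial_vK_j$ gives
$$f_1(s)f_1(t)\hat G_1(-s-t)=f_2(s)f_2(t)\hat G_2(-s-t).$$
Thus $f_1(0)=f_2(0)>0$ and $f_1(s)\hat G_1(-s)=f_2(s)\hat G_2(-s)$. The ratio $\rho=f_2/f_1$ satisfies $\rho(s)\rho(t)=\rho(s+t)$ whenever $s+t$ is small and $f_1(s)f_1(t)\ne0$. Hence $\rho(s)=e^{\mathrm ias}$ near zero, with $a$ real. After a translation, $a=0$.

For Gaussian mixtures, $\hat G_1=\hat G_2$ near zero and therefore everywhere. Their zeros are isolated, so $f_1=f_2$.

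If $f_1$ has no zeros, then $\rho(s+u)\rho(-s)=1$ for all $s$ and all small $u$. So $\rho$ is locally constant and equals one, and $G_1=G_2$.

In both cases, $K_j(-\infty,-\infty)=F_j(-\infty)^2$ fixes the additive constant. ∎

**Lemma S.2.** *Let (S.1) hold, let $G_2$ have support $\mathbb R$, and let $F_1$ be analytic in a strip. Suppose that $F_1$ is bounded there, or that it grows at most exponentially and $G_1$ is a Gaussian mixture. Then $K_1=K_2$ on $\mathbb R^2$.*

*Proof.* Put $\Psi_j(u)=F_j(u+\cdot)\in L^2(G_j)$. The map $\Psi_1$ is analytic in the strip. All its values therefore lie in the closed complex span of $\{\Psi_1(u):u\in I\}$. By (S.1), the correspondence $\Psi_1(u)\mapsto\Psi_2(u)$, $u\in I$, extends to an isometry $\mathcal U$ on this span.

Take an open rectangle $R\supset I$ with closure in the strip. The function $\mathcal U\Psi_1$ is bounded and analytic on $R$, with values in $L^2(G_2)$. Expand it in an orthonormal basis of the square-integrable analytic functions on $R$. This gives functions $h_\gamma$, analytic on $R$ for $G_2$-almost every $\gamma$, such that $\gamma\mapsto h_\gamma(z)$ represents $\mathcal U\Psi_1(z)$ for each $z$.

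For almost every $\gamma$, we have $h_\gamma(u)=F_2(u+\gamma)$ at all rational $u\in I$, and hence on $I$ by right-continuity. Such $\gamma$ are dense in $\mathbb R$, so $F_2$ is real analytic everywhere. The equality then extends to $R\cap\mathbb R$.

Since $R$ can be arbitrarily long, $\mathcal U\Psi_1(u)=\Psi_2(u)$ for every real $u$. Taking inner products finishes the proof. ∎

Proposition 2 follows from Lemmas S.1 and S.2.

**Lemma S.3.** *Let $B(u,v)=\sum_j\pm\phi_j(u)\phi_j(v)$ be a finite sum, with each $\phi_j$ bounded and right-continuous. Suppose that for $|h|<\delta$ the functions $u\mapsto B(u,u+h)$ have entire extensions that are locally bounded uniformly in $h$. Then $B$ is real analytic near every point $(u_0,u_0)$.*

*Proof.* The rank of $B$ on $J\times J$ stabilizes at some $k$ as the open interval $J\ni u_0$ shrinks. Assume $k>0$, since otherwise there is nothing to prove. Choose two such intervals with $\bar J\subset J'$ and $|J'|<\delta$.

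On $J'\times J'$ write $B(u,v)=b(u)^T\Omega\,b(v)$, where $\Omega$ is an invertible $k\times k$ matrix. The entries of $b$ are bounded, right-continuous and linearly independent on $J$. Choose $\chi\in C_c^\infty(J;\mathbb R^k)$ with $\int\chi b^T$ equal to the identity. The matrix
$$\Gamma(s)=\int\chi(u)b(u+s)^Tdu$$
is smooth and invertible near $s=0$. By hypothesis, both of the following are analytic in $s$, the second uniformly in $u\in J$:
$$P(s)=\iint\chi(u)B(u+s,v+s)\chi(v)^Tdu\,dv=\Gamma(s)\Omega\Gamma(s)^T,$$
$$w(u,s)=\int B(u+s,v+s)\chi(v)^Tdv=b(u+s)^T\Omega\Gamma(s)^T.$$
Hence
$$b(u+s)^T=w(u,s)P(s)^{-1}\Gamma(s).\tag{S.2}$$
It follows that
$$\Gamma'(s)=-\int\chi'(u)b(u+s)^Tdu=-\Big\{\int\chi'(u)w(u,s)\,du\Big\}P(s)^{-1}\Gamma(s).$$
This is a linear differential equation with analytic coefficients, so $\Gamma$ is analytic near zero. Taking $u=u_0$ in (S.2) shows that $b$ is analytic near $u_0$. ∎

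## S.2 Proof of Proposition 1

Write $(m\star\phi)(u)=\int\phi(u+a)\,dm(a)$ and $\phi^h=\phi(\cdot+h)$. Let $\mathcal E$ be the algebra of entire functions satisfying a bound $|\phi(z)|\le c'e^{c'(\mathrm{Im}\,z)^2}$. The convolution of a bounded function with a normal density belongs to $\mathcal E$.

**Removing the common Gaussian factor.** The functions $M_j=G_j\star F_j$ and $K_j(\cdot,\cdot+h)=G_j\star(F_jF_j^h)$ are entire. So (S.1) extends to all $u\in\mathbb R$ and $|u-v|<\delta$.

Let $s^2$ be the smallest variance occurring in either mixture, and write $G_j=G_j^0*\mathrm{Normal}(0,s^2)$. Then $G_j^0$ is the sum of a finitely supported measure $m_j\ge0$ and finitely many weighted normal laws. At least one $m_j$ is nonzero. Gaussian convolution is injective on bounded right-continuous functions, so
$$G_1^0\star F_1=G_2^0\star F_2,\qquad G_1^0\star(F_1F_1^h)=G_2^0\star(F_2F_2^h)\quad(|h|<\delta).\tag{S.3}$$

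Define
$$L=m_1\star F_1-m_2\star F_2,$$
$$B(u,v)=\int F_1(u+a)F_1(v+a)\,dm_1(a)-\int F_2(u+a)F_2(v+a)\,dm_2(a).$$
By (S.3), $L$ and $B_h=B(\cdot,\cdot+h)$ belong to $\mathcal E$, uniformly in $|h|<\delta$.

There are two ways to finish. If either link is analytic with at most exponential growth in a strip, Lemmas S.1 and S.2 apply. If $F_1=F_2$, then $M_1=M_2$ gives $\hat G_1=\hat G_2$ near zero, and so $G_1=G_2$.

**Different smallest variances.** Suppose that $m_1=0$; the other case is symmetric. Differentiate the first identity in (S.3) and take Fourier transforms. This gives $|\hat m_2(-t)f_2(t)|\le c'e^{-ct^2}$.

The Turán–Nazarov inequality (Nazarov, 1994) concerns $P(t)=\sum_{j=1}^kc_je^{\mathrm ia_jt}$ with real $a_j$. For a unit interval $J$ and a measurable $E\subset J$, it states that
$$\sup_J|P|\le(c'/|E|)^{k-1}\sup_E|P|.$$
For $P=\hat m_2$, the left side is bounded below uniformly in $J$, because translation preserves the moduli of the coefficients. Thus $\{|\hat m_2|\le\epsilon\}$ has measure at most $c'\epsilon^c$ in each unit interval.

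Since $|f_2|\le1$, we obtain $\int_t^{t+1}|f_2|\le c'e^{-ct^2}$. So $F_2$ is entire and bounded in every strip, which finishes this case.

From now on both $m_j$ are nonzero. Translate each model so that the largest atom of $m_j$ is at zero. Let $p$ and $q$ be the masses of $m_1$ and $m_2$ at zero, and put $D=F_1-F_2$.

**Case (iii).** Say $G_2^0$ is the point mass at zero. By (S.3) with $h=0$, $F_1(u+a)$ has variance zero under $a\sim G_1^0$, for every $u$. Suppose that the support of $G_1^0$ contained points $a<a'$. We could then place a point of increase of $F_1$ strictly between $u+a$ and $u+a'$, making the variance positive. So $G_1^0=G_2^0$ and $F_1=F_2$.

**Case (ii).** Here $L=pF_1-qF_2$ and $B_h=pF_1F_1^h-qF_2F_2^h$. Assume $D\not\equiv0$. The identity
$$pq\,DD^h=LL^h-(p-q)B_h$$
shows that $Q_h=DD^h$ belongs to $\mathcal E$.

We have $Q_h^2=Q_0Q_0^h$. At a complex zero $z$ of $Q_0$, choose $h$ with $Q_0(z+h)\ne0$; it follows that the zero has even order. Hence $Q_0=\omega^2$ for some $\omega\in\mathcal E$, and $Q_h=\pm\omega\omega^h$. The sign is positive, because
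$$Q_h(u)Q_0(u+h/2)=Q_{h/2}(u)Q_{h/2}(u+h/2).$$
So $D(u)D(v)=\omega(u)\omega(v)$ whenever $|u-v|<\delta$. As the zeros of $\omega$ are isolated, $D=\pm\omega\in\mathcal E$.

If $p\ne q$, then $(p-q)F_1=L-qD\in\mathcal E$, and we are done.

If $p=q$, put $\Sigma=F_1+F_2$. Then
$$2B_h=p(\Sigma D^h+D\Sigma^h).$$
Taking $h=0$ shows that $\Sigma=B_0/(pD)$ extends meromorphically. A pole at $z$ would be a pole of $B_h$ whenever $D(z+h)\ne0$. So $\Sigma$ is entire.

An entire quotient of two functions bounded by $c'e^{c'|z|^2}$ satisfies a bound of the same form. Apply the Phragmén–Lindelöf principle to $\Sigma(z)e^{\mathrm ic'z^2}$ on the sector $0\le\arg z\le\pi/4$, on whose sides it is bounded. Do the same on the three reflected sectors. This gives $|\Sigma(x+\mathrm iy)|\le c'e^{c'|xy|}$ for $|y|\le|x|$. Therefore $F_1=(\Sigma+D)/2$ grows at most exponentially in a strip, and we are done.

**Case (i).** The analytic case follows from Lemmas S.1 and S.2. Reflecting the predictor and exchanging the two outcomes turns a largest singular point into a smallest one. We may therefore assume that $F_1$ has a smallest singular point $u_0$. By Lemma S.3, $B$ is analytic near the diagonal.

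For $u<u_0$, the first integral defining $B$ is analytic near $(u,u)$, and hence so is the second. Since $m_2\ge0$, the sections of that second kernel span the same space as the functions $F_2(\cdot+a)$, for $a$ an atom of $m_2$. Thus $F_2$ is analytic on $(-\infty,u_0)$.

Near $u_0$, all terms coming from negative atoms are analytic. So both
$$pF_1(u)-qF_2(u)\qquad\text{and}\qquad pF_1(u)F_1(v)-qF_2(u)F_2(v)$$
are analytic there. Subtract $F_2(v)$ times the first from the second. We find that $pF_1(u)D(v)$ is analytic in $u$ near $u_0$, for each $v$ near $u_0$. As $F_1$ is singular at $u_0$, $D$ vanishes near $u_0$, and then $p=q$. By analyticity, $D$ also vanishes on $(-\infty,u_0)$.

Suppose that $D\not\equiv0$. Let $u_1>u_0$ be the largest number such that $D=0$ on $(-\infty,u_1)$. Then $D$ is singular at $u_1$. The signed measure $m=m_1-m_2$ is carried by $(-\infty,0)$. On a neighborhood of $(-\infty,u_1]$,
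$$L=m\star F_1+pD.$$
So $u_1$ is the smallest singular point of $m\star F_1$. In particular $m\ne0$, and its largest atom $a_0$ satisfies $u_1+a_0=u_0$.

Take $v\in(u_0,u_1)$ close to $u_1$. Since $D(v)=0$, for $u$ near $u_1$ we have
$$B(u,v)-L(u)F_1(v)=\int F_1(u+a)\{F_1(v+a)-F_1(v)\}\,dm(a).$$
The left side is analytic in $u$ at $u_1$. So is every term on the right with $a<a_0$, while $F_1(u+a_0)$ is not. Hence $F_1(v+a_0)=F_1(v)$.

But $v+a_0<u_0<v$, so monotonicity makes $F_1$ constant near $u_0$. This contradicts the choice of $u_0$. Therefore $F_1=F_2$. ∎

## S.3 Proofs of Propositions 3 and 4

**Level.** Let $k_w$ be the unit-norm feature vector of the Gaussian kernel. Then
$$T_n(\eta)=\Big\|n^{-1/2}\sum_ir_i(\eta)\otimes k_{W_i}\Big\|.$$
Condition on the covariates. The $r_i(\eta_0)$ are independent and centered, and each coordinate has variance at most $1/4$. Hence $ET_n(\eta_0)\le2^{-1/2}$. Changing one center's outcomes changes $T_n(\eta_0)$ by at most $(2/n)^{1/2}$. The bounded differences inequality gives
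$$P\{T_n(\eta_0)>2^{-1/2}+t\}\le e^{-t^2}.\tag{S.4}$$
This proves (a).

**Power.** By Helly's theorem, every sequence in $\mathcal M(C,A)$ has a subsequence with a limit in the same class. Along it, $\beta$ converges, $F$ converges almost everywhere, and the density $g$ of $G$ converges in $L^1$.

In each argument, $M$ and $K$ are Lipschitz with constant $\sup g\le A$. They therefore converge uniformly on compact sets along such a subsequence. So the residual functions form a compact family in the supremum norm.

The strong law in Hilbert space, applied to finite nets, now gives almost surely
$$n^{-1/2}T_n(\eta)\to\Delta(\eta):=\|E\{r_1(\eta)\otimes k_{W_1}\}\|,$$
uniformly on $\mathcal M(C,A)$. The limit is continuous in $\eta$.

Gaussian convolution is injective on finite signed measures. Thus $\Delta(\eta)=0$ implies $E\{r_1(\eta)\mid W_1\}=0$ almost surely, and by continuity on all of $\mathcal X\times\mathcal X$. Then $\eta$ and $\eta_0$ agree on pairs. Proposition 1(i) or (iii) and the normalization give $\eta=\eta_0$. Compactness proves (b).

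**Selection.** Let $A_0$ be the least integer with $\eta_0\in\mathcal M(A_0,A_0)$. By (S.4) and the Borel–Cantelli lemma, $T_n(\eta_0)\le\log n$ eventually.

Apply (b) to the finitely many classes $\mathcal M(A,A)$ with $A<A_0$, and $\mathcal M(C,A_0)$ with $C<C_0$. Eventually $\hat A=A_0$ and $\hat C=C_0$.

Since $\Delta(\hat\eta)\to0$, every limit point of $\hat\eta$ equals $\eta_0$. A finite Gaussian mixture determines its components (Teicher, 1963), so the mixture parameters converge after relabeling. This proves (c). ∎

**False discovery rate.** The same continuity argument applies to the likelihood of a center under each component. These likelihoods converge uniformly over bounded sizes, bounded covariates and all outcomes. Their limits are bounded away from zero, because $0<F_0<1$. Hence
$$\epsilon_n=\max_i|\mathrm{lFDR}_i(\hat\eta)-\mathrm{lFDR}_i(\eta_0)|\to0$$
almost surely, and also in mean.

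Given all the data, center $i$ is null with probability $\mathrm{lFDR}_i(\eta_0)$. Writing $\mathcal R$ for the flagged set,
$$\mathrm{FDR}=E\,\frac{\sum_{i\in\mathcal R}\mathrm{lFDR}_i(\eta_0)}{\max(|\mathcal R|,1)}\le\alpha+E\epsilon_n.\qquad∎$$

## S.4 Proof of Proposition 5

**The measurement error.** In any batch, $E\{\hat H(x)\mid\gamma\}=H(x+\gamma)$ for $|x|\le5$. Put $\xi=\sup_{|x|\le5}|\hat H(x)-H(x+\gamma)|$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives
$$P(\xi>t\mid\gamma)\le2e^{-N't^2/72}.\tag{S.5}$$
Call a batch *good* if $\xi<\kappa/2$. Call a center good if all its batches are good.

**Lemma S.4.** *Let $H(q)=p$ and $H'\ge\kappa$ almost everywhere on $[q-1,q+1]$. If $|\gamma-q|\le4$, there is a function $\varepsilon$ of the batch and of $\gamma$ such that*
$$U(p)=\gamma-q+\varepsilon\quad\text{on good batches}.$$
*Its conditional law does not depend on $\gamma$, and it satisfies $|\varepsilon|\le1$ and $E\varepsilon^4\le c'N^{-2}$. If $|\gamma-q|>4$, then $U(p)$ has the sign of $\gamma-q$ on good batches.*

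*Proof.* On a good batch, $\hat H(x)>p$ for $x\ge q-\gamma+1$, and $\hat H(x)<p$ for $x\le q-\gamma-1$. This gives the last claim. It also gives the representation, with
$$\varepsilon=\mathrm{Leb}\{z\in[-1,1]:\hat H(q-\gamma+z)>p\}-1.$$

This variable is a fixed function of those pairs $(X_k+\gamma,Y_k)$ with $X_k+\gamma\in[q-2,q+2]$. That interval lies in $[\gamma-6,\gamma+6]$. Each patient independently falls at a point $u$ of it with density $1/12$, and then has outcome probability $F(u)$. So the law of $\varepsilon$ does not depend on $\gamma$.

Finally, $|\varepsilon|\le\min(1,\xi/\kappa)$, and (S.5) gives the moment bound. ∎

Put $t=q-E\varepsilon$ and $e=\varepsilon-E\varepsilon$. The representation becomes
$$U(p)=\gamma-t+e,\qquad t=q+O(N^{-1/2}),\qquad E(e\mid\gamma)=0.\tag{S.6}$$

**Calibration.** Let $\mathcal L$ be the set of $l$ with $|p_l-H(\gamma)|\le\kappa$ for some $\gamma\in J$. It consists of consecutive integers. By (2), each $l\in\mathcal L$ has a point $q_l$ within distance one of $J$ with $H(q_l)=p_l$, and $q_{l+1}-q_l\le1$. Let $t_l$ be the corresponding constant in (S.6).

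A good first batch gives $|p_{\ell_i}-H(\gamma_i)|\le\kappa$. For $l\in\mathcal L$ and $i\in\mathcal I_l$, it follows that $|H(\gamma_i)-p_l|\le3\kappa$. Hence $|\gamma_i-q_l|\le3$ and $|\gamma_i-q_{l+1}|\le4$, and Lemma S.4 applies at both levels.

Define *ideal* data as follows. If the first batch is bad, replace $\ell_i$ by the index of the level nearest to $H(\gamma_i)$. Wherever Lemma S.4 applies, replace $U$ by the right side of (S.6). Ideal and actual data coincide for good centers. Given the effects and the ideal labels, errors from different batches are independent and centered, with variances $O(1/N)$.

Fix $l\in\mathcal L$, and take $\gamma\in J$ with $|p_l-H(\gamma)|\le\kappa$. Since $H$ is $1/2$-Lipschitz, every center with $|\gamma_i-\gamma|\le\kappa$ belongs to the ideal $\mathcal I_l$. These centers have probability bounded below. So, except with probability $c'e^{-cn}$, every ideal $\mathcal I_l$ with $l\in\mathcal L$ has at least $cn$ members. On this event, the ideal estimates satisfy
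$$E\big[\{(\hat t_l-\hat t_{l'})-(t_l-t_{l'})\}^2\ \big|\ \text{effects, labels}\big]\le\frac{c'}{nN},\qquad l,l'\in\mathcal L.\tag{S.7}$$

**Upper bound.** Adding a constant $a$ to all replicates changes $Z_{ij}$ into $\sum_k\binom jka^{j-k}Z_{ik}$, just as for raw moments. It therefore leaves $\hat\nu_r$ unchanged. For the analysis we may assume that $0\in J$ and that $\hat t_l=t_l$ at $l=\min\mathcal L$. All quantities involved are then bounded in terms of $\kappa$ and $r$.

With ideal data and the true $t_l$, the replicates are $\gamma_i+e_{i1},\dots,\gamma_i+e_{ir}$. Then $Z_{ij}$ has conditional mean $\gamma_i^j$ and conditional variance $O(1/N)$. Together with (S.7), this bounds the expected ideal error by $c'\{(nN)^{-1/2}+e^{-cn}\}$.

Let $\zeta$ be the fraction of bad centers. On the event above, passing from ideal to actual data changes each average in Step 2 with $l\in\mathcal L$ by at most $c'\zeta$. For small $\zeta$ this holds because the denominators are at least $cn$; otherwise it holds by boundedness. So $\hat\nu_r$ changes by at most $c'\zeta$. By (S.5), $E\zeta\le c'e^{-cN}$.

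This proves (3), the case $N<r+2$ being trivial. The upper bound in (4) follows because $E|\nu_2(G_n)-\nu_2(G)|\le c'n^{-1/2}$.

**Lower bound.** We use moment matching, as is usual for binomial mixtures (for example, Kania, Wasserman and Balakrishnan, 2025). Take $J=[0,1]$ and $F(u)=\min(1,e^{u-7})$. Then (2) holds for $\kappa\le e^{-12}$. The likelihood of a center is a polynomial of degree at most $N$ in $e^\gamma$.

Let $k=N+1$, and let $P_k$ be the Legendre polynomial on $[1,e]$, normalized so that $\max|P_k|=1$. On $[0,1]$ define
$$g_\pm(\gamma)=1\pm\tfrac12e^{\gamma-1}P_k(e^\gamma).$$
By orthogonality, these are densities and they give exactly the same law of the data. Both are at least $1/2$.

Their means are symmetric about $1/2$. With $\phi(z)=(\log z-1/2)^2$, Rodrigues' formula therefore gives the difference of their variances as
$$e^{-1}\int_1^e\phi P_k=\frac{e^{-1}}{k!\,(e-1)^k}\int_1^e\phi^{(k)}(z)(z-1)^k(e-z)^kdz.$$
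Here
$$\phi^{(k)}(z)=2(-1)^{k-1}(k-1)!\,z^{-k}\Big(\log z-\frac12-\sum_{j<k}\frac1j\Big).$$
For $k\ge2$, this has constant sign on $[1,e]$ and modulus at least $(k-1)!\,e^{-k}$. So the variances differ by at least $e^{-c'N}$. Every estimator has risk at least half this difference under one of the two densities.

For the term $n^{-1/2}$, compare the uniform density with $1+cn^{-1/2}\cos(2\pi\gamma)$. Their variances differ by order $n^{-1/2}$. For small $c$, the total variation distance between their $n$-fold products is at most $1/2$. The two-point bound completes (4). ∎

## S.5 Proof of Proposition 6

Since $ne^{-cN}\to0$, all centers are good with probability tending to one, and we may use ideal data. The density of $G$ is positive, so (S.7) remains valid.

Let $t_\pm$ and $e_\pm$ be given by (S.6) for the second batch at the levels $p_\pm$. If $|\gamma-q_\pm|>4$, let $e_\pm$ be an independent draw from the same law. By Lemma S.4, the ideal selection variable is
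$$S=1\{\gamma-t_-+e_->0\}-1\{\gamma-t_++e_+>0\}.$$
It vanishes unless $\gamma\in J$. Put $b=t_+-t_-$, and let $\theta_n$ be the parameter of the law of $\gamma-t_-$. Then $b\to q_+-q_-$ and $\theta_n\to\theta_*$.

**The sample moments.** Replacing $\hat t_l$ by $t_l-t_-$ changes $\bar Z$ by $O_p\{(nN)^{-1/2}\}$, by (S.7). After this replacement the summands are i.i.d. and bounded.

Given $\gamma$, the batches are independent, and the law of each of $e_-$ and $e_+$ does not depend on $\gamma$. The $j$th summand therefore has mean $\lambda_j(\theta_n)$, where
$$\lambda_j(\theta)=E\int_{-e_-}^{b-e_+}u^jg_\theta(u)\,du.$$
It also converges in $L^2$ to $Z^o_{ij}$. Hence
$$\sqrt n\{\bar Z-\lambda(\theta_n)\}=\Xi_n+o_p(1),\qquad\Xi_n=n^{-1/2}\sum_i\{Z_i^o-\lambda^o(\theta_*)\},\tag{S.8}$$
and $\hat V\to V$ in probability. The matrix $V$ is nonsingular, because $G$ has a positive density both inside and outside the window. Also, $\lambda\to\lambda^o$ uniformly on $\Theta$, together with its first two derivatives.

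**The edge correction.** Let $\varphi$ be the characteristic function of $e_+$ or of $e_-$. For three independent copies, put
$$a(s)=E\{(e_1-e_3)e^{\mathrm is(e_1-e_2)}\}=-\mathrm i\varphi'(s)\varphi(-s),$$
$$v(s)=E\cos\{s(e_1-e_2)\}=|\varphi(s)|^2.$$
Since $\tau_n^2/N\to0$, we have $v\ge1/2$ on $[-\tau_n,\tau_n]$ for large $n$. There $\varphi(s)=\exp\{\mathrm i\int_0^sa/v\}$.

Let $\hat a$ and $\hat v$ be the corresponding averages over $\mathcal I_l$. Given the effects and labels, with $|\mathcal I_l|\ge cn$, they are unbiased. Their standard deviations are $O\{(nN)^{-1/2}\}$ and $O(n^{-1/2})$, uniformly in $s$.

By the fourth moment bound in Lemma S.4, the average of $(e_1-e_2)^2+(e_1-e_3)^2$ is at most $c'/N$ with probability tending to one. Let $\mathcal A_n$ be the event that this holds and $|\mathcal I_l|\ge cn$. On $\mathcal A_n$, we have $\hat v\ge1/2$ and $|\hat a|\le c'N^{-1/2}$ throughout $[-\tau_n,\tau_n]$. Both exponents are then uniformly bounded, and
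$$|\hat a/\hat v-a/v|\le2|\hat a-a|+c'N^{-1/2}|\hat v-v|.$$
Integrating gives
$$E\{|\hat\varphi(s)-\varphi(s)|1_{\mathcal A_n}\}\le c'|s|(nN)^{-1/2},\qquad|s|\le\tau_n.$$

By Fourier inversion, $\lambda_j(\theta)$ equals (5) with $b$ and $\varphi_\pm$ in place of their estimates and with the integral over $\mathbb R$. The fraction in that integral is bounded. On $\Theta$ we have $|\psi_j(s;\theta)|\le c'e^{-cs^2}$. Using (S.7) for $\hat b-b$, we obtain
$$\sup_\Theta\|\hat\lambda-\lambda\|=O_p\{(nN)^{-1/2}\}+O(e^{-c\tau_n^2})=o_p(n^{-1/2}).\tag{S.9}$$
The last equality holds because $\tau_n^2/\log n\to\infty$.

**Identification by finitely many moments.** The $3C-1$ partial derivatives of $g_\theta$ at $\theta_*$ are linearly independent. Indeed, a combination of them is a sum of quadratic polynomials times distinct normal densities. If it vanishes, comparison of tails shows that each polynomial is zero, and hence so is each coefficient.

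By analyticity, these derivatives remain independent on the window. Polynomials are dense there, so $\dot\lambda$ has full rank for some $r_0$. The moments up to order $r_0$ are then injective on an open neighborhood of $\theta_*$.

Outside that neighborhood, consider the points of $\Theta$ whose moments up to order $r$ match those of $\theta_*$. They form decreasing compact sets. The intersection is empty, because all the moments together determine the analytic density. So these sets are empty for large $r$.

For $C=1$, moments up to order two suffice for both claims. The truncated normal laws form a minimal exponential family with sufficient statistics $u$ and $u^2$.

**Conclusion.** The rest is the method of moments argument of Hansen (1982). By (S.8), (S.9) and identification, $\hat\theta$ is consistent. Since $Q_n(\hat\theta)\le Q_n(\theta_n)=O_p(1)$ and $\dot\lambda$ has full rank, $\hat\theta-\theta_n=O_p(n^{-1/2})$. Uniformly for bounded $u$,
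$$Q_n(\theta_n+u/\sqrt n)=(\Xi_n-\dot\lambda u)^TV^{-1}(\Xi_n-\dot\lambda u)+o_p(1).$$
The oracle criterion has the same expansion around $\theta_*$, with the same $\Xi_n$. Both rescaled minimizers therefore equal
$$(\dot\lambda^TV^{-1}\dot\lambda)^{-1}\dot\lambda^TV^{-1}\Xi_n+o_p(1).$$
Up to $o_p(1)$, both minima equal the squared norm of the projection of $V^{-1/2}\Xi_n$ on a fixed subspace of dimension $(r+1)-(3C-1)$. Since $\Xi_n\xrightarrow{d}\mathrm{Normal}(0,V)$, the proposition follows. ∎
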